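\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Q}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ta}{T_{\rm app}}
\newcommand{\Te}{T_{\rm ex}}
\newcommand{\bw}{\mathbf w}
\newcommand{\bv}{\mathbf v}
\newcommand{\bff}{\mathbf f}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\Gb}{\overline{\Gamma_1}}

\title{On the Minimal Time for Boundary Output Feedback Stabilization
of a Multi-dimensional Unstable Wave Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

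\begin{document}
\maketitle

\begin{abstract}
We study how fast an output feedback can bring the equation
$w_{tt}=\Delta w+q(x)w$ to rest, when $q$ and the bounded domain are smooth and
the control and the measurement use the same part of the boundary. The feedback
may be nonlinear and time-varying, but the closed loop must be well posed, with
finite gain from initial states and distributed disturbances. Let $\ell$ be the
geometric control time and let $L$ be the largest distance to the controlled
boundary. Under two nondegeneracy conditions on the rays, we find two sharp
thresholds. The time needed to reduce the state by an arbitrary factor is
$\max\{\ell,4L\}$, except for at most one member of each family $q+\mu$,
$\mu\in\R$. The time needed to reach rest exactly is $2\ell$ for a Baire generic
potential. When $\ell>2L$, observing first and controlling afterwards is
therefore generically time-optimal for the second task and is never so for the
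first. For a constant potential in a convex domain controlled on its whole
boundary, the first formula fails exactly when Huygens' principle holds.
\end{abstract}

\section{Introduction}

A wave equation with a large positive potential has exponentially growing
solutions. If only boundary values are measured, the usual remedy is the
separation principle: an observer recovers the state, and a state feedback acts
on the estimate. Meng and Feng \cite{MF}, following \cite{FLL}, carried this out
for the unstable heat equation in a general domain, using additional actuator
and sensor dynamics. They named the multi-dimensional unstable wave equation as
the next problem. Waves travel at finite speed, so this problem raises a
question that does not arise for heat: how much time is lost because the
controller sees only the boundary?

When the state is known, the time needed to reach rest is the geometric control
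time of Bardos, Lebeau and Rauch \cite{BLR}, and state feedback gives any decay
rate \cite{Kom}. Output feedback for a one-dimensional unstable wave equation
was designed by backstepping in \cite{KGBS}. A general theory of observer-based
stabilization of boundary control systems, with wave equations among its
examples, appeared recently in \cite{FP}. For one-dimensional hyperbolic
systems, the output feedbacks of \cite{AD,HDVK} reach rest after the sum of an
observation time and a control time. These are upper bounds. Minimal-time output
feedback has been studied for finite-dimensional discrete-time systems; see, for
instance, \cite{KT}. We know of no counterpart of the sharp time of \cite{BLR}
for output feedback in several space dimensions. This paper provides one.

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded domain with $C^\infty$ boundary
$\Gamma$ and outward normal $\nu$. Let $\Gamma_1\subset\Gamma$ be nonempty and
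relatively open, and let $\Gamma_0=\Gamma\setminus\Gamma_1$. The plant is
\begin{equation}\label{plant}
\begin{cases}
w_{tt}=\Delta w+q(x)w+d(x,t), & x\in\Omega,\ t>0,\\
w=0, & x\in\Gamma_0,\ t>0,\\
\partial w/\partial\nu=u, & x\in\Gamma_1,\ t>0,\\
y=w, & x\in\Gamma_1,\ t\ge0,
\end{cases}
\end{equation}
with a real potential $q\in C^\infty(\Ob)$, input $u$, output $y$ and an
unmeasured disturbance $d$. The following assumption is in force throughout.

\begin{assumption}\label{A}
There is a bounded $C^\infty$ domain $D\supset\Omega$ such that
$\Gamma\cap D=\Gamma_1$ and no line has contact of infinite order with
$\partial D$.
\end{assumption}

If $\Gamma_1=\Gamma$, a large ball will do. If no line has contact of infinite
order with $\Gamma$, one obtains $D$ by pushing $\Gamma_1$ slightly outward. We
fix $D$ and put $\omega=D\setminus\Ob$.

By a \emph{ray} we mean a unit speed generalized geodesic of $\overline D$.
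Under Assumption \ref{A}, the rays are the trajectories of a continuous flow on
a compact phase space \cite{MS}, \cite[Section 24.3]{Hor}. Define
\begin{equation}\label{lengths}
\begin{aligned}
\ell&=\sup\{\text{lengths of rays contained in }\Ob\setminus\Gb\},\\
\ell^*&=\sup\{\text{lengths of rays contained in }\Ob\},\qquad
L=\sup_{x\in\Omega}\operatorname{dist}(x,\Gamma_1),
\end{aligned}
\end{equation}
where distance is measured along paths in $\Ob$. The set $\Ob\setminus\Gb$ is
relatively open in $\overline D$, and a ray can leave it only through $\Gb$.
Following a ray in both directions from a point far from $\Gamma_1$, we get
\begin{equation}\label{order}
2L\le\ell\le\ell^*.
\end{equation}
The geometric control condition reads $\ell^*<\infty$. The equality
$\ell=\ell^*$ is a nondegeneracy condition; see Remark \ref{nondeg}.

Let $V$ be the space of restrictions to $\Omega$ of functions in $H^1_0(D)$,
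normed by the least $H^1$ norm of an extension. It contains $H^1_0(\Omega)$
isometrically. If $\Gamma_1$ is a union of components of $\Gamma$, then $V$ is
the usual space $H^1_{\Gamma_0}(\Omega)$. The state space is
$X=V\times L^2(\Omega)$, and we write $\bw=(w,w_t)$. Given
$d\in L^1(0,\tau;L^2(\Omega))$, with norm $\|d\|_1$, a \emph{trajectory} on
$[0,\tau]$ is a function $w\in C([0,\tau];V)\cap C^1([0,\tau];L^2(\Omega))$ that
satisfies the first line of \eqref{plant} in the sense of distributions. Its
output is $y=w|_{\Gamma_1}$. Its input is defined, as a distribution in $t$, by
\begin{equation}\label{input}
\langle u,\varphi\rangle=\frac{d^2}{dt^2}\int_\Omega w\varphi\,dx
+\int_\Omega(\nabla w\cdot\nabla\varphi-qw\varphi-d\,\varphi)\,dx,
\qquad\varphi\in V.
\end{equation}

\begin{definition}\label{def}
An \emph{output feedback} on $[0,T]$ is a family of maps $K_\tau$,
$0<\tau\le T$. Each $K_\tau$ sends some set of outputs on $[0,\tau]$ to inputs
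on $(0,\tau)$, the family is compatible with restriction to shorter intervals
$[0,\tau']$, and $K_\tau0=0$. The feedback \emph{has ratio $\eps\ge0$} if the
following holds for some constant $M$. For every $\tau\le T$, every initial
state in $X$ and every $d$, there is exactly one trajectory on $[0,\tau]$ with
$u=K_\tau y$; and the trajectories on $[0,T]$ satisfy
\begin{equation}\label{gain}
\max_{0\le t\le T}\|\bw(t)\|\le M\big(\|\bw(0)\|+\|d\|_1\big),\qquad
\|\bw(T)\|\le\eps\|\bw(0)\|+M\|d\|_1 .
\end{equation}
We denote by $\Ta(q)$ the infimum of the times $T$ at which every ratio $\eps>0$
is achieved, and by $\Te(q)$ the infimum of those at which the ratio $0$ is
achieved. The infimum of the empty set is $\infty$.
\end{definition}

The feedback and $M$ may depend on $q$, $T$ and $\eps$. For a linear feedback
whose closed loop is well posed with respect to $(\bw(0),d)$, it suffices to
check the second inequality in \eqref{gain} for $d=0$. Our main result is that,
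if $\ell=\ell^*<\infty$, then
\begin{equation}\label{main}
\begin{aligned}
\Ta(q+\mu)&=\max\{\ell,4L\}&&\text{for every $q$ and all $\mu\in\R$ but at most one},\\
\Te(q)&=2\ell&&\text{for all $q$ in a dense $G_\delta$ subset of }C^\infty(\Ob).
\end{aligned}
\end{equation}
The upper bounds hold for every potential, with linear feedbacks. For example,
take an ellipse with semi-axes $3$ and $2$, controlled on its whole boundary.
With a known state the threshold is $6$. The two thresholds in \eqref{main} are
$8$ and $12$.

The mechanisms are as follows. High frequencies can be absorbed as they arrive,
which takes time $\ell$. What remains is nearly finite-dimensional. It can be
observed approximately in time $2L$ and removed approximately in a further time
$2L$, while the absorption goes on. Exact rest is harder. A wave packet can
travel unseen for almost time $\ell$ and then be reflected, very weakly, by the
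potential. The echo returns along the same ray and stays out of reach for almost
another time $\ell$.

Section 2 turns the boundary problem into a distributed one, and Section 3
constructs the feedbacks. Section 4 derives a necessary condition on all
feedbacks. Section 5 deduces the lower bounds and \eqref{main}. Section 6 lists
what remains open, and two elementary lemmas are proved in the Appendix. Letters
$C$ and $c$ denote positive constants that may change from line to line.
Functions are real unless stated otherwise.

\section{Preliminaries for output feedback design}

In \cite{MF}, added dynamics make the control and observation operators bounded.
We use the same idea with different dynamics: the compensator simulates a wave
equation in $\omega$. Enlarging the domain is a classical device in
controllability \cite{Rus}, and damping in the added region is the sponge layer
of numerical analysis \cite{IO}.

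Extend $q$ smoothly to $\overline D$ and put $\X=H^1_0(D)\times L^2(D)$. Define
bounded operators $B:L^2(\omega)\to\X$ and $R:\X\to L^2(\omega)^2$ by
\[
Bh=(0,1_\omega h),\qquad R(v_0,v_1)=(v_0|_\omega,v_1|_\omega).
\]
Let $E:V\to H^1_0(D)$ be the extension of least norm, a linear isometry. Let
$\Q$ be a linear map from $C([0,T];L^2(\omega)^2)$ to $C([0,T];L^2(\omega))$
such that
\begin{equation}\label{causal}
\|(\Q\zeta)(t)\|\le C\max_{s\le t}\|\zeta(s)\|,\qquad 0\le t\le T.
\end{equation}
Thus $\Q$ is causal and also acts on shorter intervals. Consider
\begin{equation}\label{ext}
\begin{cases}
v_{tt}=\Delta v+qv+1_\Omega d+1_\omega h\ \text{ in }D,\qquad v|_{\partial D}=0,\\
h=\Q(R\bv),\qquad \bv(0)=(Ew_0,1_\Omega w_1).
\end{cases}
\end{equation}
By Picard iteration, \eqref{ext} has a unique solution $\bv\in C([0,T];\X)$, and
it depends linearly and boundedly on $(w_0,w_1,d)$.

\begin{lemma}\label{realize}
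There is a linear output feedback whose closed loop, for each $\tau\le T$, each
initial state $(w_0,w_1)$ and each $d$, has $w=v|_\Omega$ as its only trajectory
on $[0,\tau]$.
\end{lemma}

\begin{proof}
Suppose that $\varphi_1,\varphi_2\in H^1_0(D)$ have the same trace on
$\Gamma_1$. Then $(\varphi_1-\varphi_2)|_\Omega\in H^1_0(\Omega)$, so the
function equal to $\varphi_1$ in $\Omega$ and to $\varphi_2$ in $\omega$ belongs
to $H^1_0(D)$. By this gluing property, $(Ew_0)|_\omega$ depends only on the
trace $y(0)$ of $w_0$. We denote it by $E_\omega y(0)$.

Consider functions $z\in C([0,\tau];H^1(\omega))\cap C^1([0,\tau];L^2(\omega))$
such that each $z(t)$ is the restriction of an element of $H^1_0(D)$. For
$\varphi\in H^1_0(D)$ put
\[
\rho(z,\varphi)=\frac{d^2}{dt^2}\int_\omega z\varphi\,dx
+\int_\omega\big(\nabla z\cdot\nabla\varphi-qz\varphi-\Q(z,z_t)\varphi\big)dx .
\]
Let $W=\{\varphi\in H^1_0(D):\varphi|_\Omega=0\}$. The compensator is
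\begin{equation}\label{comp}
\begin{cases}
\rho(z,\varphi)=0\ \ \forall\varphi\in W,\qquad z|_{\Gamma_1}=y,\qquad
z(0)=E_\omega y(0),\quad z_t(0)=0,\\
\langle K_\tau y,\varphi|_\Omega\rangle=-\rho(z,\varphi)\ \ \forall\varphi\in H^1_0(D),
\end{cases}
\end{equation}
and the domain of $K_\tau$ consists of those $y$ for which the first line has a
solution. By gluing, the difference of two solutions takes values in $W$. It
solves a wave equation in the triple $W\subset L^2(\omega)\subset W'$ with zero
data. It vanishes by the energy estimate, \eqref{causal} and Gronwall's
inequality. Also $\rho(z,\varphi)$ depends on $\varphi$ only through
$\varphi|_\Omega$. Hence the maps $K_\tau$ are well defined, linear and
compatible with restriction.

If $u=K_\tau y$, glue $w$ and $z$. Adding \eqref{input} and $\rho(z,\varphi)$
gives the weak form of \eqref{ext}. Conversely, the restrictions of $v$ to
$\Omega$ and to $\omega$ satisfy \eqref{comp} and $u=K_\tau y$.
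\end{proof}

Fix $a\in C^\infty(\overline D)$ with $a=0$ on $\Ob$ and $a>0$ on
$\overline D\setminus\Ob$. For $\lambda\ge0$, let $U_\lambda(t)$ be the group on
$\X$ associated with
\begin{equation}\label{damped}
v_{tt}=\Delta v+qv-2\lambda av_t\ \text{ in }D,\qquad v|_{\partial D}=0,
\end{equation}
and write $U=U_0$. We use two known results.

\smallskip
\noindent\textbf{(F1)} \emph{Lebeau's high frequency inequality} \cite{Leb}; see
also \cite[Proposition 16]{Kle} for systems on closed manifolds. Let
$m(\tau)=\inf_\gamma\int_0^\tau a(\gamma(t))\,dt$, the infimum being over all
rays. For $q=0$, the energy $\mathcal E$ of every solution of \eqref{damped}
satisfies
\[
\mathcal E(\tau)\le2e^{-2\lambda m(\tau)}\mathcal E(0)
+C_{\lambda,\tau}\|\bv(0)\|^2_{L^2(D)\times H^{-1}(D)} .
\]

\noindent\textbf{(F2)} \emph{Tataru's unique continuation theorem} \cite{Tat},
in the form of \cite[Theorems 1.1 and 6.1]{LL}. If $\tau>2L$, a finite energy
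solution of \eqref{damped} with $\lambda=0$ that vanishes on
$\omega\times(0,\tau)$ is zero.

\smallskip
Part (iii) of the next lemma is the theorem of \cite{BLR} in our setting. We
include its short derivation.

\begin{lemma}\label{three}
Let $\mathcal R_\tau$ be the set of states
$\int_0^\tau U_\lambda(\tau-s)Bh(s)\,ds$, $h\in L^2(\omega\times(0,\tau))$.
\begin{itemize}
\item[(i)] If $\tau>\ell^*$ and $\eps>0$, there are $\lambda$ and a finite rank
operator $F$ with $\|U_\lambda(\tau)-F\|<\eps$.
\item[(ii)] The space $\mathcal R_\tau$ does not depend on $\lambda$. If
$\tau>2L$, it is dense in $\X$, and {\rm(F2)} holds for every $\lambda$.
\item[(iii)] If $\tau>\ell^*$, then $\mathcal R_\tau=\X$ and
$\|Z\|^2\le C\int_0^\tau\|RU(t)Z\|^2dt$ for all $Z\in\X$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Every ray of length $\tau$ meets $\{a>0\}$, so $m(\tau)>0$ by compactness.
Let $\Pi_j$ project both components onto the first $j$ Dirichlet eigenfunctions
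of $D$. For $q=0$, (F1) gives
\[
\limsup_{j\to\infty}\|U_\lambda(\tau)(I-\Pi_j)\|\le Ce^{-\lambda m(\tau)}
\]
with $C$ independent of $\lambda$. The map $(v_0,v_1)\mapsto(0,qv_0)$ is compact
on $\X$, so by Duhamel's formula the potential changes $U_\lambda(\tau)$ by a
compact operator. Take $\lambda$ large.

(ii) The damping term can be absorbed into $h$, and it vanishes if $v=0$ on
$\omega$. It remains to prove density for $\lambda=0$. A bounded functional on
$\X$ has the form $(v_0,v_1)\mapsto(v_1,\phi_0)-\langle\phi_1,v_0\rangle$ with
$(\phi_0,\phi_1)\in L^2(D)\times H^{-1}(D)$. On the state reached with $h$ it
equals $\int_0^\tau\!\int_\omega h\phi$, where $\phi$ is the undamped solution
with data $(\phi_0,\phi_1)$ at time $\tau$. If the functional annihilates
$\mathcal R_\tau$, then $\phi=0$ on $\omega\times(0,\tau)$. Applying (F2) to
mollifications of $\phi$ in time gives $\phi=0$.

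(iii) By (i), $S=U(\tau)-U_\lambda(\tau)$ is a Fredholm operator for a suitable
$\lambda$. With $\Lambda(v_0,v_1)=2\lambda av_1|_\omega$, Duhamel's formula
gives
\[
S=\int_0^\tau U(\tau-s)B\Lambda U_\lambda(s)\,ds
=\int_0^\tau U_\lambda(\tau-s)B\Lambda U(s)\,ds .
\]
By the first expression, $\mathcal R_\tau$ contains a closed subspace of finite
codimension. It is therefore closed, and it equals $\X$ by (ii) and
\eqref{order}. By the second, $\|SZ\|\le C\|RU(\cdot)Z\|_{L^2(0,\tau)}$. Suppose
that unit vectors $Z_j$ satisfy $RU(\cdot)Z_j\to0$. Then $SZ_j\to0$, so a
subsequence converges to a unit vector $Z$. It satisfies $RU(\cdot)Z=0$, which
contradicts (F2).
\end{proof}

\section{Output feedback}

By Lemma \ref{realize}, it suffices to choose $h$ in \eqref{ext}. Our first law
is a damping plus a finite rank term:
\begin{equation}\label{law1}
h(t)=-2\lambda av_t(t)-\sum_{i=1}^Nh_i(t)\int_0^{T/2}\!\!\int_\omega v\psi_i\,dx\,ds,
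\end{equation}
where $\psi_i\in C_c^\infty(\omega\times(0,T/2))$ and
$h_i\in C_c^\infty(\omega\times(T/2,T))$. It satisfies \eqref{causal}.

\begin{theorem}\label{up1}
Under Assumption \ref{A}, let $q$ be any smooth potential, let
$T>\max\{\ell^*,4L\}$ and let $\eps>0$. Then $\lambda$, $N$, $\psi_i$ and $h_i$
can be chosen so that the linear feedback \eqref{comp}, \eqref{law1} has ratio
$\eps$ on $[0,T]$.
\end{theorem}

\begin{proof}
By Lemma \ref{three}(i), there are $\lambda$, functionals $\alpha_i\in\X'$ and
vectors $Z_i\in\X$ with
\begin{equation}\label{rank}
\Big\|U_\lambda(T)-\sum_{i=1}^N\alpha_i(\cdot)Z_i\Big\|<\eps .
\end{equation}
This inequality survives small changes of the $\alpha_i$ and $Z_i$. Consider the
functionals $Z\mapsto\int_0^{T/2}\!\int_\omega v\psi$, where
$\bv=U_\lambda(\cdot)Z$ and $\psi\in C_c^\infty(\omega\times(0,T/2))$. Since
$T/2>2L$, they separate the points of $\X$ by Lemma \ref{three}(ii), so they are
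dense in $\X'$. We may therefore assume that $\alpha_i$ is given by some
$\psi_i$. By the density of $\mathcal R_{T/2}$, we may also assume that
$Z_i=\int_{T/2}^TU_\lambda(T-s)Bh_i(s)\,ds$ with $h_i$ as above.

Let $d=0$. The sum in \eqref{law1} vanishes on $[0,T/2]$, so its coefficients
are $\alpha_i(\bv(0))$. Hence $\bv(0)\mapsto\bv(T)$ is the operator in
\eqref{rank}. Finally, $\|\bv(0)\|=\|\bw(0)\|$ and $\|\bw(t)\|\le\|\bv(t)\|$.
The terms containing $d$ in \eqref{gain} follow by linearity.
\end{proof}

The second law follows the separation principle and uses weighted Gramians, in
the spirit of \cite{Kom}. Let $T>2\ell^*$ and $\tau=T/2$. Choose
$\eta\in C_c^\infty(0,\tau)$, $\eta\ge0$, equal to $1$ on an interval longer
than $\ell^*$. Put
\[
G(t)=\int_\R\eta(t-s)U(s)^*R^*RU(s)\,ds,\qquad
G_c=\int_\R\eta(s)U(-s)BB^*U(-s)^*ds .
\]
These operators are invertible by Lemma \ref{three}(iii). The function $G$ is
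smooth in operator norm, and $G(t+s)=U(s)^*G(t)U(s)$. Let
$H(t)=-\eta(t)B^*U(-t)^*G_c^{-1}$, so that $\int_0^\tau U(-s)BH(s)\,ds=-I$. The
law is
\begin{equation}\label{law2}
\begin{cases}
\displaystyle\zeta(t)=R\bv(t)-R\int_0^tU(t-s)Bh(s)\,ds,\\[2mm]
\displaystyle\xi(t)=G(t)^{-1}\int_0^t\eta(t-s)U(s)^*R^*\zeta(s)\,ds,\\[2mm]
\displaystyle h(t)=\int_0^tH(t-s)U(s)\xi'(s)\,ds .
\end{cases}
\end{equation}

\begin{theorem}\label{up2}
Under Assumption \ref{A}, let $q$ be any smooth potential and let $T>2\ell^*$.
Then \eqref{comp} and \eqref{law2} define a linear time-invariant compensator,
initialized from $y(0)$, which has ratio $0$ on $[0,T]$. If $d=0$, then $w$ and
$z$ vanish for all $t\ge T$.
\end{theorem}

\begin{proof}
On bounded intervals, $\|\xi'(t)\|\le C\int_0^t\|\zeta(s)\|ds$. Thus
\eqref{law2} is a Volterra equation for $h$, and its solution $h=\Q(R\bv)$
satisfies \eqref{causal} on every bounded interval. Delaying $\zeta$ by $t_0$
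replaces $\xi(t)$ by $U(-t_0)\xi(t-t_0)$. Hence $\zeta\mapsto U(\cdot)\xi'$
commutes with delays, and so does $\Q$.

Let $d=0$. Then $\zeta(t)=RU(t)\bv(0)$, so $\xi(0)=0$ and $\xi(t)=\bv(0)$ for
$t\ge\tau$. For $t\ge2\tau$, Fubini's theorem gives
\[
\int_0^tU(-s)Bh(s)\,ds
=\int_0^\tau U(-r)\Big[\int_0^\tau U(-s)BH(s)\,ds\Big]U(r)\xi'(r)\,dr=-\bv(0).
\]
By Duhamel's formula, $\bv(t)=0$.
\end{proof}

\begin{remark}
Inequality \eqref{rank} holds on all of $\X$. Repeating \eqref{law1} with period
$T$ therefore stabilizes the plant and the compensator at the rate
$T^{-1}\log(1/\eps)$. A constant anti-damping term $2\alpha w_t$ may also be
added to the right side of \eqref{plant}: the substitution
$w=e^{\alpha t}\tilde w$ removes it and replaces $q$ by $q+\alpha^2$.
\end{remark}

\section{Preliminaries for the lower bounds}

Write $P_q=\partial_t^2-\Delta-q$. We call
$f\in C([0,\tau];H^1_0(\Omega))\cap C^1([0,\tau];L^2(\Omega))$ \emph{quiet} on
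$[0,\tau]$ if $P_0f\in L^1(0,\tau;L^2(\Omega))$ and $f$ vanishes in a fixed
neighborhood of $\Gb$. This notion does not depend on $q$. For quiet $f$, real
or complex, put
\[
\|\bff\|_\infty=\max_{0\le t\le\tau}\|(f,f_t)(t)\|,\qquad
\beta(f)=2\int_\Omega f(x,\tau)f_t(x,\tau)\,dx .
\]
There is no complex conjugation in $\beta$.

The next lemma pairs a wave that is not seen before time $T/2$ with a wave that
cannot be influenced after it. This test of causality is analogous to the easy
half of Arveson's distance formula \cite{Arv}.

\begin{lemma}\label{test}
Suppose that an output feedback has ratio $\eps$ on $[0,T]$, with constant $M$.
\begin{itemize}
\item[(i)] If $f$ is quiet on $[0,T]$, then
$\|\bff(T)\|\le\eps\|\bff(0)\|+M\|P_qf\|_1$.
\item[(ii)] If $f$ is quiet on $[0,\tau]$ and $\tau\ge T/2$, then
\begin{equation}\label{key}
|\beta(f)|\le\eps\|\bff\|_\infty^2
+2M\|P_qf\|_1\big(\|\bff\|_\infty+\|P_qf\|_1\big).
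\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Choose $\chi\in C^\infty(\Ob)$ that vanishes near $\Gb$ and equals $1$ near the
spatial support of $f$. For $\varphi\in V$ we have
$\chi\varphi\in H^1_0(\Omega)$, while $(1-\chi)\varphi$ vanishes near that
support. By \eqref{input}, $f$ is a trajectory with disturbance $P_qf$, zero
input and zero output. Since $K_\tau0=0$, it is the closed-loop trajectory for
these data. This proves (i).

For (ii), discard an initial interval and shift time, so that $\tau=T/2$. Let
$w$ be the closed-loop trajectory on $[0,T]$ with $\bw(0)=\bff(0)$, with
$d=P_qf$ on $(0,\tau)$ and $d=0$ afterwards. By uniqueness, $w=f$ on $[0,\tau]$.
For finite energy functions with zero Dirichlet data we have Green's identity
\begin{equation}\label{green}
\frac d{dt}\sigma(r,g)=\int_\Omega(gP_qr-rP_qg)\,dx,\qquad
\sigma(r,g)=\int_\Omega(r_tg-rg_t)\,dx .
\end{equation}
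Apply it on $[\tau,T]$ with $r=\chi w$ and $g(t)=f(T-t)$. The cutoff drops out
of every term. Since $\sigma(w,g)(\tau)=\beta(f)$, we obtain
\[
\beta(f)=\sigma(w,g)(T)+\int_\tau^T\!\!\int_\Omega wP_qg\,dx\,dt .
\]
Hence $|\beta(f)|\le\|\bw(T)\|\,\|\bff(0)\|+\max_t\|\bw(t)\|\,\|P_qf\|_1$, and
\eqref{gain} gives \eqref{key}.
\end{proof}

A ray is \emph{transversal} if it meets $\partial D$ finitely many times, always
transversally. Almost every initial condition generates a ray that is
transversal on each bounded interval \cite[Section 1.3]{SV}. The flow is
continuous and $\Ob\setminus\Gb$ is open in $\overline D$. Hence this set
contains transversal rays of every length less than $\ell$. Along them we use
the following classical construction.

\smallskip
\noindent\textbf{(F3)} \emph{Gaussian beams} \cite{Ral}. Let
$\gamma:[0,t_1]\to\Ob\setminus\Gb$ be a transversal ray. Fix $q$, an integer $N$
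and a neighborhood of the graph of $\gamma$. There are smooth complex quiet
functions $f_k$, $k\ge1$, supported in that neighborhood, such that
\begin{equation}\label{beam}
|f_k|\le C,\quad|\nabla_{x,t}f_k|\le Ck,\quad|P_qf_k|\le Ck^{-N},\quad
\|\bff_k(0)\|\ge ck^{1-n/4}
\end{equation}
for large $k$. On a compact time interval without reflections, uniformly in
$(x,t)$,
\begin{equation}\label{form}
f_k=be^{ik\psi}+O(k^{-1}).
\end{equation}
Here $b$ and $\psi$ are smooth and independent of $k$. On the graph of $\gamma$,
$\psi$ is real and $b\ne0$. On the support of $b$,
$\operatorname{Im}\psi(x,t)\ge c|x-\gamma(t)|^2$.

\smallskip
The reflected beams of \cite{Ral} satisfy the Dirichlet condition up to any
prescribed power of $k^{-1}$. In (F3), an extension of this error has been
subtracted.

\section{Lower bounds and minimal times}

We first show that the time in Theorem \ref{up1} is needed.

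\begin{theorem}\label{low1}
Under Assumption \ref{A}, every smooth potential $q$ satisfies $\Ta(q)\ge\ell$.
Moreover, $\Ta(q+\mu)\ge4L$ for all $\mu\in\R$ with at most one exception.
\end{theorem}

\begin{proof}
Let $T<\ell$. The backward energy estimate gives
$\|\bff(0)\|\le C_0(\|\bff(T)\|+\|P_qf\|_1)$ for quiet $f$, with $C_0$
independent of the feedback. If a feedback had ratio $\eps<1/C_0$, Lemma
\ref{test}(i) would give $\|\bff(0)\|\le C\|P_qf\|_1$ for all real quiet $f$,
and hence for all complex ones. This contradicts \eqref{beam} with $N=n$. Thus
$\Ta(q)\ge\ell$.

Let $A_\mu=-\Delta-q-\mu$ with Dirichlet conditions on all of $\Gamma$, and let
$S_\mu(t)=\sin(t\sqrt{A_\mu})/\sqrt{A_\mu}$, defined by the spectral theorem.
Suppose that, for the potential $q+\mu$, every positive ratio is achieved at
some time $T<4L$. Fix $r\in(T/4,L)$ and a nonzero $\varphi\in C_c^\infty(\Omega)$
whose support has distance greater than $r$ from $\Gamma_1$. For
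$\theta\in[T/4,r]$ put
\[
f(t)=S_\mu(t-T/2+\theta)\varphi,\qquad0\le t\le T/2 .
\]
The argument of $S_\mu$ stays in $[-r,r]$, so $f$ is quiet by finite speed of
propagation. Also $P_{q+\mu}f=0$. Letting $\eps\to0$ in \eqref{key} gives
$\beta(f)=0$. Since $2S_\mu(\theta)S_\mu'(\theta)=S_\mu(2\theta)$, this means
\begin{equation}\label{lacuna}
s_\mu(t):=(S_\mu(t)\varphi,\varphi)=0,\qquad T/2\le t\le2r .
\end{equation}

Suppose that two values $\mu$ and $\mu+\kappa$, $\kappa\ne0$, are exceptional.
We may use the same $r$ and $\varphi$ for both. Then $s_\mu$ and
$s_{\mu+\kappa}$ vanish on a common interval $[t_0,2r]$ with $0<t_0<2r$. Let
$J(z)=\sum_{j\ge0}z^j/(4^j(j!)^2)$. The classical identity
\[
\frac{\sin(t\sqrt{\lambda-\kappa})}{\sqrt{\lambda-\kappa}}
=\int_0^tJ\big(\kappa(t^2-s^2)\big)\cos(s\sqrt\lambda)\,ds,\qquad\lambda\in\R,
\]
is checked by comparing power series. By the spectral theorem, and because
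$s_\mu'=0$ on $[t_0,2r]$,
\[
0=s_{\mu+\kappa}(t)=\int_0^{t_0}J\big(\kappa(t^2-s^2)\big)s_\mu'(s)\,ds,
\qquad t_0\le t\le2r .
\]
Lemma \ref{bessel} in the Appendix gives $s_\mu'=0$ on $[0,t_0]$. This is
impossible, since $s_\mu'(0)=\|\varphi\|_{L^2}^2>0$.
\end{proof}

For exact rest, we place a small bump of the potential at the end of a long ray
and estimate its echo.

\begin{theorem}\label{low2}
Under Assumption \ref{A}, there is a dense $G_\delta$ set of potentials
$q\in C^\infty(\Ob)$ for which $\Te(q)\ge2\ell$.
\end{theorem}

\begin{proof}
If $\ell=\infty$, this follows from Theorem \ref{low1}. Let $\ell<\infty$. For
rational $\tau\in(0,\ell)$ and $j\in\mathbb N$, let $\mathcal F_{\tau,j}$ be the
set of potentials $q$ such that
\begin{equation}\label{F}
|\beta(f)|\le j\|P_qf\|_1\big(\|\bff\|_\infty+\|P_qf\|_1\big)
\quad\text{for all complex $f$ quiet on }[0,\tau].
\end{equation}
Each $\mathcal F_{\tau,j}$ is closed. For real $f_1,f_2$,
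\[
\beta(f_1+if_2)=\beta(f_1)-\beta(f_2)
+\tfrac i2\big[\beta(f_1+f_2)-\beta(f_1-f_2)\big].
\]
So, by Lemma \ref{test}(ii), every $q$ with $\Te(q)<2\ell$ lies in some
$\mathcal F_{\tau,j}$. By Baire's theorem, it suffices to show that these sets
have empty interior. Suppose instead that there are $q$, an integer $m\ge0$ and
$\delta_1>0$ such that $q+p\in\mathcal F_{\tau,j}$ for all smooth $p$ with
$\|p\|_{C^m}<\delta_1$. Put
\[
A=2m+2n+1,\qquad N=A+2n+2 .
\]

\emph{Step 1: the beam.} By Lemma \ref{ray} in the Appendix, there is a
transversal ray $\gamma:[0,\tau+\delta]\to\Ob\setminus\Gb$ such that
$x_0=\gamma(\tau)\in\Omega$ and $\gamma(t)\ne x_0$ for $t<\tau$. Decrease
$\delta$ so that $\delta<\tau$ and the closed ball of radius $2\delta$ about
$x_0$ lies in $\Omega$. The set $\gamma([0,\tau-\delta])$ is at positive
distance from $x_0$. We can therefore take beams $f_k$ as in (F3), for this $q$
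and $N$, that vanish in a fixed ball about $x_0$ for $t\le\tau-\delta$. Define
\[
I_k(x)=\int_0^\delta f_k(x,\tau-s)f_k(x,\tau+s)\,ds .
\]
The phase $\Phi(s)=\psi(x_0,\tau-s)+\psi(x_0,\tau+s)$ is even, and $\Phi(0)$ is
real. Since $|x_0-\gamma(\tau\pm s)|=s$, we have
$\operatorname{Im}\Phi(s)\ge2cs^2$ wherever $b(x_0,\tau-s)b(x_0,\tau+s)\ne0$.
Thus $\Phi(s)=\Phi(0)+\vartheta s^2+O(s^4)$ with $\operatorname{Im}\vartheta>0$.
Using \eqref{form}, rescaling $s$ by $k^{-1/2}$ and applying dominated
convergence, we get
\[
k^{1/2}e^{-ik\Phi(0)}I_k(x_0)\longrightarrow
b(x_0,\tau)^2\int_0^\infty e^{i\vartheta s^2}ds\ne0 .
\]
Together with \eqref{beam}, this gives for large $k$
\begin{equation}\label{Ik}
|I_k(x_0)|\ge ck^{-1/2},\qquad|\nabla I_k|\le Ck .
\end{equation}

\emph{Step 2: the bump.} Fix a smooth $\chi\ge0$, supported in the unit ball,
with integral $1$. Put
\[
p_k(x)=k^{-A}\chi\big(k^2(x-x_0)\big).
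\]
Then $\|p_k\|_{C^m}\le Ck^{2m-A}\to0$, so $q+p_k\in\mathcal F_{\tau,j}$ for
large $k$. By \eqref{Ik}, $I_k=I_k(x_0)+O(k^{-1})$ on the support of $p_k$.
Hence
\begin{equation}\label{echo}
\Big|\int_\Omega p_kI_k\,dx\Big|\ge ck^{-A-2n-1/2}.
\end{equation}
Let $r_k$ solve $P_{q+p_k}r_k=p_kf_k$ on $[0,\tau]$, with zero initial and
Dirichlet data. The energy estimate gives $\|\mathbf r_k\|_\infty\le Ck^{-A}$.
For large $k$ the source vanishes until time $\tau-\delta$, and so does $r_k$.
By finite speed of propagation, $r_k$ is supported within distance $2\delta$ of
$x_0$. Thus $f_k+r_k$ is quiet on $[0,\tau]$, and
\[
P_{q+p_k}(f_k+r_k)=P_qf_k .
\]
Applying \eqref{F} for $q$ and for $q+p_k$, we obtain
\begin{equation}\label{small}
|\beta(f_k)|+|\beta(f_k+r_k)|\le Ck^{1-N}.
\end{equation}

\emph{Step 3: the contradiction.} Put $g_k(t)=f_k(2\tau-t)$ for
$\tau-\delta\le t\le\tau$. Expanding the quadratic form $\beta$ gives
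\[
\beta(f_k+r_k)-\beta(f_k)=2\sigma(r_k,g_k)(\tau)+\beta(r_k),\qquad
\beta(r_k)=O(k^{-2A}).
\]
We have $P_qr_k=p_k(f_k+r_k)$ and $P_qg_k=O(k^{-N})$. Integrating \eqref{green}
over $[\tau-\delta,\tau]$ yields
\[
\sigma(r_k,g_k)(\tau)=\int_\Omega p_kI_k\,dx+O(k^{-2A})+O(k^{-N}).
\]
With \eqref{echo} and \eqref{small}, it follows that
\[
k^{-A-2n-1/2}\le C\big(k^{-2A}+k^{1-N}\big)\le Ck^{-A-2n-1},
\]
which is false for large $k$.
\end{proof}

Theorems \ref{up1}, \ref{up2}, \ref{low1} and \ref{low2} combine as follows.

\begin{corollary}\label{both}
Under Assumption \ref{A},
\[
\max\{\ell,4L\}\le\Ta(q+\mu)\le\max\{\ell^*,4L\}
\]
for every smooth $q$ and all $\mu\in\R$ but at most one, and
\[
2\ell\le\Te(q)\le2\ell^*
\]
for all $q$ in a dense $G_\delta$ subset of $C^\infty(\Ob)$. In particular,
\eqref{main} holds if $\ell=\ell^*<\infty$.
\end{corollary}

The exceptional value can occur. For the constant potential of \cite{MF} in a
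convex domain, we can identify it. The upper bound in (i) below is Russell's
argument \cite{Rus}.

\begin{corollary}\label{convex}
Let $\Omega$ be convex, with diameter $\ell$ and inradius $L$. Let
$\Gamma_1=\Gamma$ and let $q\equiv\mu$ be constant.
\begin{itemize}
\item[(i)] If $n$ is odd and $\mu=0$, then $\Ta=\Te=\ell$.
\item[(ii)] In every other case, $\Ta=\max\{\ell,4L\}$. If moreover $\Omega$ is
a ball, then $\Ta=\Te=2\ell$.
\end{itemize}
\end{corollary}

\begin{proof}
Rays in $\Ob$ are segments, so the notation agrees with \eqref{lengths} and
$\ell^*=\ell$. Here $V=H^1(\Omega)$, and a change of $D$ only replaces the norm
by an equivalent one. This does not affect $\Ta$ or $\Te$.

(i) Let $T>\ell$. Take for $D$ a ball whose boundary is farther than $2T$ from
$\Omega$, and take $\Q=0$. Lemma \ref{realize} remains true with $E$ replaced by
$\chi E$, where $\chi$ is smooth, equals $1$ on $\Ob$, and is supported within
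distance $(T-\ell)/2$ of $\Omega$. On $[0,T]$, $v$ is then a free wave in
$\R^n$. By Huygens' principle, $\bw(T)=0$ when $d=0$. The lower bound is Theorem
\ref{low1}.

(ii) Suppose that $\Ta<4L$. Then \eqref{lacuna} holds for every $\varphi$
supported near an incenter of $\Omega$. By finite speed of propagation,
$s_\mu(t)$ may be computed in $\R^n$ for $t\le2r$. Let $\varphi$ tend to a Dirac
mass. The forward fundamental solution of $\partial_t^2-\Delta-\mu$ then
vanishes at $x=0$ on an interval of positive times. Inside the light cone it is
an analytic function of $t^2-|x|^2$, so it vanishes there identically. This is
Huygens' principle, which holds only for odd $n$ and $\mu=0$
\cite[Chapter VI]{CH}. Hence $\Ta\ge4L$, and Theorems \ref{up1} and \ref{low1}
give the formula. For a ball, $4L=2\ell$ and Theorem \ref{up2} applies.
\end{proof}

\begin{remark}\label{nondeg}
Suppose that $\Gamma$ has positive principal curvatures on $\Gamma_1$. A ray is
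straight near a point of $\Gamma_1$, so a ray in $\Ob$ can meet $\Gamma_1$ only
at its ends. Thus $\ell=\ell^*$ if $\Gamma_1$ is also closed, for example if it
is a positively curved outer boundary and $\Gamma_0$ bounds obstacles. For a
patch, a difference between $\ell$ and $\ell^*$ can come only from rays that hit
the rim of $\Gamma_1$.
\end{remark}

\begin{remark}
The proof of the bound $4L$ uses only $d=0$. The bound $2\ell$ needs the
disturbance. With $h=d=0$, the values of $v$ in $\omega$ over any time greater
than $2L$ determine the state by (F2), although in general not continuously. A
controller with no continuity requirement could therefore reach rest in any time
greater than $2L+\ell^*$.
\end{remark}

\section{Conclusions}

We have constructed boundary output feedbacks for the multi-dimensional unstable
wave equation under the geometric control condition, and proved lower bounds on
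the time for all feedbacks of finite gain. Under Assumption \ref{A} and
$\ell=\ell^*<\infty$, the bounds match as stated in \eqref{main}. If moreover
$\ell>2L$, a generic potential has a whole interval of times at which every
positive ratio can be achieved but rest cannot.

Three questions are left open. For a given potential, such as a constant in a
noncircular ellipse, we only place $\Te$ between $\Ta$ and $2\ell^*$. The law
\eqref{law1} is time-varying, and we do not know whether time-invariant laws
have the same threshold. Finally, our bounds need not match when $\ell<\ell^*$.

\section{Appendix}

\begin{lemma}\label{bessel}
Let $\kappa\ne0$, $g\in C[0,t_0]$ and $J(z)=\sum_{j\ge0}z^j/(4^j(j!)^2)$. If
\[
F(z)=\int_0^{t_0}J\big(\kappa(z-s^2)\big)g(s)\,ds
\]
vanishes on a nondegenerate interval, then $g=0$.
\end{lemma}

\begin{proof}
The function $F$ is entire, so $F\equiv0$. Put $m_j=\int_0^{t_0}s^{2j}g(s)\,ds$.
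If $g\ne0$, the Weierstrass theorem shows that there is a least $j_0$ with
$m_{j_0}\ne0$. Since $J^{(i)}(0)=1/(4^ii!)$, the equation $F^{(N)}(0)=0$ reads
\[
\sum_{j\ge j_0}\frac{(-\kappa/4)^jm_j}{j!}\,\frac{(N+j_0)!}{(N+j)!}=0 .
\]
As $|m_j|\le Ct_0^{2j}$, the terms with $j>j_0$ sum to $O(1/N)$. Letting
$N\to\infty$ gives $m_{j_0}=0$, a contradiction.
\end{proof}

\begin{lemma}\label{ray}
Let $0<\tau<\ell<\infty$. There are $\delta>0$ and a transversal ray
$\gamma:[0,\tau+\delta]\to\Ob\setminus\Gb$ such that $\gamma(\tau)\in\Omega$ and
$\gamma(t)\ne\gamma(\tau)$ for $t<\tau$.
\end{lemma}

\begin{proof}
Take a transversal ray $\gamma:[0,t_1]\to\Ob\setminus\Gb$ with $t_1>\tau$. It
cannot pass twice through an interior point with the same velocity. Otherwise it
would extend to a periodic ray in $\Ob\setminus\Gb$, and $\ell$ would be
infinite. If it passes twice through an interior point with opposite velocities,
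then it is symmetric about the mean $t_*$ of the two times. There is at most one
such $t_*$, since two centers of symmetry again give a periodic ray.

If $t_*$ exists, reverse time if necessary and delete a short initial piece, so
that $2t_*<t_1$ and still $t_1>\tau$. In all cases, a final piece of $\gamma$
then overlaps no other segment of $\gamma$. That piece contains only finitely
many reflections and crossings with nonparallel segments. Hence there is
$t_2\in(\tau,t_1)$ such that $\gamma(t_2)$ lies in $\Omega$ and is visited only
once. Restrict $\gamma$ to $[t_2-\tau,t_1]$ and shift time.
\end{proof}

\end{document}
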